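\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\Q{\mathcal{Q}}
\newcommand\one{\mathbf{1}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand\norm[1]{\|#1\|}
\DeclareMathOperator{\conv}{conv}

\title{Worst-case exponential instability of common descent rules
for multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a multiobjective method, with at least two variables and two
objectives, whose step is a prescribed stepsize times a fixed function of
the current gradients. We prove that if this function selects common descent
directions, then, in the worst case over convex objectives with Lipschitz
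gradients, the method amplifies perturbations of the starting point by a
factor at least exponential in the sum of the stepsizes. No regularity of
the function is assumed. If it selects convex combinations of the gradients,
and there are at least as many variables as objectives, the same holds
unless the weights are constant. For homogeneous Lipschitz rules of
sufficient descent with values in the span of the gradients, and a small
constant stepsize, the best H\"older exponent of the limit point over all
problems of condition number $\kappa$ has order $1/\kappa$. The upper bound
on this exponent also holds for steepest descent. Exponential instability
extends to smooth two-objective methods with exponentially fading memory
whose steady state is a common descent rule.
\end{abstract}

\section{Introduction}

A multiobjective optimization (MO) problem asks for points at which no
objective can be decreased without increasing another one. These are the
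Pareto optima. Descent methods approach them by steps that improve all the
objectives together. The basic example is the steepest descent method of
Mukai~\cite{Mukai} and of Fliege and Svaiter~\cite{FS}, also known as the
multiple-gradient descent algorithm~\cite{Desideri}. It moves against the
shortest vector in the convex hull of the gradients. Other ways of
combining the gradients have been proposed for multi-task
learning~\cite{Yu,QR}.

Svaiter~\cite{Svaiter} proved that the steepest descent direction is
H\"older continuous with exponent $1/2$, and that this exponent is optimal.
Huang and Chen~\cite{HC} recover Lipschitz continuity under a nondegeneracy
assumption. Such estimates concern one step. For a method, the question is
how a perturbation propagates over many steps. With a single smooth convex
objective it does not grow, because a short gradient step is nonexpansive.
This fact underlies the generalization bounds of Hardt, Recht and
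Singer~\cite{HRS}. With several objectives, the steepest descent field is
not monotone~\cite{AGG}. Chen, Fernando, Ying and Chen~\cite{CFYC} found,
for one particular method, a trade-off between stability and proximity to
the steepest descent direction.

One may hope that the singularity found in~\cite{Svaiter} is to blame, and
that a better direction would restore stability. We show that no choice of
direction does. Our results concern the iteration
$x_{k+1}=x_k-t_kV(\nabla f_1(x_k),\dots,\nabla f_m(x_k))$ in $\R^n$, with
$n,m\ge2$, for convex objectives with $1$-Lipschitz gradients and
prescribed stepsizes in $(0,1]$.
\begin{itemize}
\item If $V$ is any common descent rule, the worst-case amplification of a
perturbation in $k$ steps is at least $\prod_{j<k}(1+\theta t_j)$, where
$\theta>0$ depends only on $V$ (Theorem~\ref{th:main}). For steepest
descent this happens in a region where the direction is an analytic
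function of the gradients.
\item If $n\ge m$ and $V$ is a convex combination of the gradients, then
either the weights are constant and the method is nonexpansive, or the same
lower bound holds (Theorem~\ref{th:rigid}).
\item For homogeneous Lipschitz rules of sufficient descent with values in
the span of the gradients, and a small constant stepsize, the optimal
H\"older exponent of the limit point over the problems of condition number
$\kappa$ has order $1/\kappa$ (Theorem~\ref{th:exponent}).
\item For two objectives, a smooth internal state with exponentially fading
memory does not remove the exponential growth, if the steady state of the
method is a common descent rule (Theorem~\ref{th:memory}).
\end{itemize}
These are worst-case statements. The objectives we construct depend on the
rule, the stepsizes and the number of steps. We make no claim about
continuous-time dynamics or about methods with permanent memory.

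The closest result that we know is that of Attia and Koren~\cite{AK}, who
proved that Nesterov's method for one smooth convex objective is
exponentially unstable. From them we take the idea of choosing the curvature
near each iterate adversarially, which we implement with the interpolation
theorem of Taylor, Hendrickx and Glineur~\cite{THG}. To treat all rules at
once we use a topological argument: common descent forces a certain planar
restriction of $V$ to cover an open set, and wherever this restriction has
rank two, convex objectives can push nearby iterates apart.

\section{Basic Definitions and Results}

Throughout, $n,m\ge2$. For $0\le\mu\le1$, let $\F_\mu$ be the class of
$f=(f_1,\dots,f_m)$ such that each $f_i:\R^n\to\R$ has a $1$-Lipschitz
gradient and $f_i-\frac\mu2\norm{\cdot}^2$ is convex. For $\mu>0$ the
condition number is $\kappa=1/\mu$.

A \emph{tuple} is an element $G=(g_1,\dots,g_m)$ of $(\R^n)^m$, with norm
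$\norm G=\max_i\norm{g_i}$. We write
$\nabla f(x)=(\nabla f_1(x),\dots,\nabla f_m(x))$. For $b\in\R^m$ and
$\nu\in\R^n$ we put $b\nu=(b_1\nu,\dots,b_m\nu)$, and $\one=(1,\dots,1)$.
Let $s(G)$ be the distance from the origin to $\conv G$. The function $s$
is $1$-Lipschitz; this is the argument of \cite[Theorem 3.1]{Svaiter}. A
point $x$ is Pareto critical if $s(\nabla f(x))=0$. For $\mu>0$ such points
are exactly the Pareto optima.

A \emph{rule} is an arbitrary map $V:(\R^n)^m\to\R^n$. Given stepsizes
$t_k\in(0,1]$, a \emph{run} is a sequence satisfying
\begin{equation}\label{eq:run}
x_{k+1}=x_k-t_kV(\nabla f(x_k)).
\end{equation}

\begin{definition}
The amplification $\Gamma_k\in[1,\infty]$ is the supremum of
\[
\max_{0\le j\le k}\frac{\norm{x_j-x_j'}}{\norm{x_0-x_0'}}
\]
over all $f\in\F_0$ and all pairs of runs for $f$ with $x_0\ne x_0'$.
\end{definition}

Lower bounds on $\Gamma_k$ also measure sensitivity to the objectives.
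Indeed, with $\delta=x_0'-x_0$, the sequence $x_j'-\delta$ is the run from
$x_0$ for $f(\cdot+\delta)$, whose gradients differ from those of $f$ by at
most $\norm\delta$.

\begin{definition}
$V$ is a common descent rule if, whenever $s(G)>0$,
\begin{equation}\label{eq:D}
\inner{g_i}{V(G)}\ge0\quad(i=1,\dots,m),\qquad
\sum_{i=1}^m\inner{g_i}{V(G)}>0 .
\end{equation}
\end{definition}

The steepest descent rule, for which $V(G)$ is the shortest vector of
$\conv G$, is an example. So is every rule for which $-V(G)$ is a descent
direction in the sense of~\cite{FS} whenever one exists.

\begin{lemma}\label{lm:lip}
If $V$ is $\ell$-Lipschitz, then $\Gamma_k\le\prod_{j<k}(1+\ell t_j)$.
If $V$ is not Lipschitz, then $\Gamma_k=\infty$ for all $k\ge1$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{eq:run}. For the second, suppose
that $\Gamma_1<\infty$. Let $d>0$, let $u$ be a unit vector, and let
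$w=(w_1,\dots,w_m)$ satisfy $\norm{w_i-du}\le d$. This means that
$\inner{w_i}{\delta}\ge\norm{w_i}^2$ for $\delta=2du$. Put
$H_i=w_iw_i^T/\inner{w_i}{\delta}$, or $H_i=0$ if $w_i=0$. Then
$0\preceq H_i\preceq I$ and $H_i\delta=w_i$. The runs from $0$ and $\delta$
for $f_i(x)=\inner{g_i}{x}+\frac12\inner{H_ix}{x}$ give
\[
\norm{V(G+w)-V(G)}\le 2d(\Gamma_1+1)/t_0 .
\]
If $\norm{G-G'}=d$, this compares both $V(G)$ and $V(G')$ with
$V(G+d\one u)$. Hence $V$ is Lipschitz.
\end{proof}

The next lemma lets us change the gradient of a convex function at points
very close to a finite set, while keeping it on the set.

\begin{lemma}\label{lm:interp}
Let $h$ be a convex function on a Euclidean space with
$\frac14$-Lipschitz gradient, and put
$B(y,x)=h(y)-h(x)-\inner{\nabla h(x)}{y-x}$. Let $X$ be a finite set. For
$x\in X$ let $\delta_x,w_x$ be vectors with
$\inner{w_x}{\delta_x}\ge2\norm{w_x}^2$. Suppose that
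\begin{equation}\label{eq:slack}
B(y,x)\ge6\max\{\norm{\delta_x},\norm{\delta_y}\}\,\norm{y-x}
\qquad(x,y\in X).
\end{equation}
Then there is a convex $\tilde h$ with $\frac12$-Lipschitz gradient such
that
\[
\nabla\tilde h(x)=\nabla h(x),\qquad
\nabla\tilde h(x+\delta_x)=\nabla h(x)+w_x\qquad(x\in X).
\]
\end{lemma}

\begin{proof}
By \cite[Theorem 4]{THG}, finitely many triples $(p,g_p,F_p)$ are points,
gradients and values of a convex function with $\frac12$-Lipschitz gradient
if and only if all the numbers
\[
I_{pq}=F_q-F_p-\inner{g_p}{q-p}-\norm{g_q-g_p}^2
\]
are nonnegative. To each $x\in X$ attach the two triples
\[
\bigl(x+\delta,\ \nabla h(x)+w,\ h(x)+\inner{\nabla h(x)+w/2}{\delta}\bigr),
\qquad(\delta,w)\in\{(0,0),(\delta_x,w_x)\}.
\]
If $p$ comes from $(x,\delta,w)$ and $q$ from $(y,\delta',w')$, and
$\Delta=\nabla h(y)-\nabla h(x)$, then
\begin{align*}
I_{pq}={}&B(y,x)+\inner{\Delta}{\delta'}-\inner{w}{y-x}
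+\tfrac12\inner{w}{\delta}+\tfrac12\inner{w'}{\delta'}\\
&-\inner{w}{\delta'}-\norm{\Delta+w'-w}^2 .
\end{align*}
For the two triples attached to one point this equals
$\frac12\inner{w_x}{\delta_x}-\norm{w_x}^2\ge0$.

For $x\ne y$, put $r=\norm{y-x}$ and
$d=\max\{\norm{\delta_x},\norm{\delta_y}\}$. We have
$\norm w,\norm{w'}\le d/2$, $\norm\Delta\le r/4$ and
$2\norm\Delta^2\le B(y,x)\le r^2/8$. In particular \eqref{eq:slack} gives
$d\le r$. Therefore
\[
I_{pq}\ge\tfrac12B(y,x)-\tfrac54dr-\tfrac32d^2
\ge\tfrac12B(y,x)-3dr\ge0 .\qedhere
\]
\end{proof}

Given orthonormal vectors $u,\nu\in\R^n$, we denote by $E$ their span and
by $\pi$ the orthogonal projection onto $E$. Our counterexamples for common
descent rules use the pairs
\[
G(\sigma,\rho)=\bigl(u+(\sigma+\rho)\nu,\ -u+(\sigma-\rho)\nu\bigr),
\qquad
\Q=\{G(\sigma,\rho):|\sigma|\le\tfrac18,\ |\rho|\le\tfrac14\}.
\]
Note that $s(G(\sigma,\rho))=0$ only for $\sigma=0$. When $m>2$ we identify
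a pair $(g_1,g_2)$ with the tuple $(g_1,g_2,\dots,g_2)$, which amounts to
repeating the second objective. We call $V$ \emph{regular} if, for some
$u,\nu$, it is a Lipschitz function of the pair $(g_1,g_2)$ on a
neighborhood of $\Q$. Every Lipschitz rule is regular. So is steepest
descent, which is a rational function without poles near $\Q$.

\section{Exponential instability of MO descent rules}

We first identify a local property of a rule that produces exponential
growth. We then show that every regular common descent rule has it, as does
every Lipschitz rule with nonconstant weights when $n\ge m$.

\begin{definition}
A tuple $G$ is $(\epsilon,\theta)$-expanding, where $\epsilon,\theta>0$, if
for every sufficiently small $d>0$ there is $w\in E^m$ such that
\begin{equation}\label{eq:kick}
\inner{w_i}{u}=\epsilon,\qquad\norm{w_i}^2\le\epsilon/4,\qquad
\pi V(G+dw)=\pi V(G)-\theta d\,u .
\end{equation}
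\end{definition}

The first two conditions make $dw$ a possible change of the gradients of
convex functions under the displacement $du$. The third says that a step of
the method lengthens this displacement.

\begin{lemma}\label{lm:kick}
Suppose that $V$ is $\ell$-Lipschitz near $G$, and that
$b\mapsto\pi V(G+b\nu)$ has a derivative $A$ at $b=0$. Suppose that
$\norm{Ab}\ge\varsigma\norm b_\infty$ on a two-dimensional subspace
$S\subset\R^m$, where $0<\varsigma\le\ell$. Then $G$ is
$(\epsilon,\ell\epsilon)$-expanding with
$\epsilon=\varsigma^2/(40\ell^2)$.
\end{lemma}

\begin{proof}
Take $w_i=\epsilon u+b_i\nu$, with $b\in S$ and
$\norm b_\infty\le3\ell\epsilon/\varsigma$. Then
$\norm{w_i}^2\le10\epsilon^2\ell^2/\varsigma^2=\epsilon/4$. Write
\[
\frac{\pi V(G+dw)-\pi V(G)}d=Ab+R(b).
\]
For small $d$, the map $R$ is continuous and $\norm{R(b)}\le2\ell\epsilon$
for all such $b$. Hence $b\mapsto-(A|_S)^{-1}(\ell\epsilon u+R(b))$ maps
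our set of vectors $b$ into itself. A fixed point, which exists by
Brouwer's theorem, gives \eqref{eq:kick}.
\end{proof}

\begin{proposition}\label{pr:crit}
Let $V$ be locally Lipschitz on an open set $\mathcal O$ of tuples. Suppose
that, for some tuple $G^0$ and some orthonormal $u,\nu$, the map
$W(b)=\pi V(G^0+b\nu)$ has a derivative of rank two on a subset of positive
measure of $\{b\in\R^m:G^0+b\nu\in\mathcal O\}$. Then there is $\theta>0$
with the following property. For any stepsizes and any $k\ge1$, there are
$f\in\F_0$ and two runs with $x_0\neq x_0'$ such that
\begin{equation}\label{eq:growth}
\norm{x_k-x_k'}\ge\prod_{j<k}(1+\theta t_j)\,\norm{x_0-x_0'},
\end{equation}
and $\nabla f(x_j),\nabla f(x_j')\in\mathcal O$ for $j<k$.
\end{proposition}

\begin{proof}
The gradient of a Lipschitz function vanishes almost everywhere on its zero
set. So $\inner{W}{\nu}\neq0$ at almost every point of rank two. By
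Lemma~\ref{lm:kick}, after replacing $\nu$ by $-\nu$ if necessary, there
are $\epsilon,\theta,c>0$ and a set of vectors $b$ of positive measure for
which $G=G^0+b\nu$ is \emph{good}. By this we mean that $G\in\mathcal O$,
that $G$ is $(\epsilon,\theta)$-expanding, and that
$\inner{V(G)}{\nu}\ge c$.

By Fubini's theorem there is a tuple $G^*$ such that $G^*+\sigma\one\nu$ is
good for a set of real $\sigma$ of positive measure. From this set choose
$\sigma_0>\dots>\sigma_{k-1}$ with
$\sigma_0-\sigma_{k-1}\le\frac c4\min_{j<k}t_j$. Put
\[
G_j=G^*+\sigma_j\one\nu,\qquad x_0=0,\qquad x_{j+1}=x_j-t_jV(G_j).
\]
The height $\inner{x_j}{\nu}$ drops by at least $ct_j$ at step $j$. Hence
there is a function $\phi$ on $\R$ whose derivative is piecewise linear,
with slopes in $(0,\frac14]$, and satisfies
$\phi'(\inner{x_j}{\nu})=\sigma_j$ for $j<k$. The function
$h(x)=\phi(\inner x\nu)$ on $E$ has $B(\pi x_l,\pi x_j)>0$ for distinct
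$j,l<k$.

Let $d>0$ be small and put $d_j=d\prod_{l<j}(1+\theta t_l)$. Choose $w^j$
satisfying \eqref{eq:kick} for $G_j$ and $d_j$. For each $i$, apply
Lemma~\ref{lm:interp} to $h$ and the points $\pi x_j$, $j<k$, with
displacements $d_ju$ and gradient changes $d_jw_i^j$. Condition
\eqref{eq:slack} holds for small $d$. Call the resulting function $h_i$,
and set
\[
f_i(x)=\inner{g_i^*}{x}+h_i(\pi x).
\]
Then $f\in\F_0$ and $\nabla f(x_j)=G_j$, so $x_0,\dots,x_k$ is a run. Start
a second run at $x_0'=x_0+du$. If $\pi(x_j'-x_j)=d_ju$, then
$\nabla f(x_j')=G_j+d_jw^j$, and \eqref{eq:kick} gives
$\pi(x_{j+1}'-x_{j+1})=d_{j+1}u$. Induction proves \eqref{eq:growth}.
\end{proof}

The following lemma is where common descent enters.

\begin{lemma}\label{lm:area}
Let $m=2$. Suppose that $V$ is Lipschitz near $\Q$ and satisfies
\eqref{eq:D} at the pairs of $\Q$ with $\sigma\ne0$. Then
$(\sigma,\rho)\mapsto\pi V(G(\sigma,\rho))$ has a derivative of rank two on
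a subset of positive measure of $(0,\frac18)\times(-\frac14,\frac14)$.
Moreover, $\inner{V(G(\sigma,\rho))}{\nu}>0$ on this rectangle.
\end{lemma}

\begin{proof}
Write $\pi V(G(\sigma,\rho))=Xu+Y\nu$. For $\sigma\ne0$, condition
\eqref{eq:D} reads
\begin{equation}\label{eq:cone}
|X+\rho Y|\le\sigma Y,\qquad\sigma Y>0 .
\end{equation}
So $Y$ has the sign of $\sigma$, and by continuity $X=Y=0$ for $\sigma=0$.
Let $\omega>0$ be the minimum of $Y$ on the side $\sigma=\frac18$ of
$[0,\frac18]\times[-\frac14,\frac14]$. Fix $0<y<\omega$ and
$|r|\le\frac18$.

The function $Y-y$ is negative on the side $\sigma=0$ and positive on the
side $\sigma=\frac18$. By \eqref{eq:cone}, the function $X-rY$ is
nonnegative on the side $\rho=-\frac14$ and nonpositive on the side
$\rho=\frac14$. By the Poincar\'e--Miranda theorem the two functions have a
common zero. Thus the image of the rectangle contains all the points
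$(ry,y)$, and has positive area. For a Lipschitz map this area is at most
the integral of the absolute value of the Jacobian~\cite[Chapter 3]{EG}.
\end{proof}

\begin{theorem}\label{th:main}
For every common descent rule $V$ there is $\theta>0$ such that, for all
stepsizes and all $k$,
\begin{equation}\label{eq:main}
\Gamma_k\ge\prod_{j<k}(1+\theta t_j).
\end{equation}
If $V$ is regular, then \eqref{eq:growth} holds for two runs whose gradient
tuples at the steps $j<k$ lie in a neighborhood of $\Q$ on which $V$ is
Lipschitz.
\end{theorem}

\begin{proof}
If $V$ is not regular, then it is not Lipschitz and Lemma~\ref{lm:lip}
applies. If it is regular, reduce to $m=2$ by repeating the second
objective, and combine Lemma~\ref{lm:area} with Proposition~\ref{pr:crit}
for $G^0=(u,-u)$.
\end{proof}

For a Lipschitz common descent rule, $\log\Gamma_k$ therefore has exactly
the order of $\sum_{j<k}t_j$. The upper bound in Lemma~\ref{lm:lip} does not
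use convexity, so convexity does not improve this order.

One could give up common descent and ask only that the weights of the
objectives adapt to the gradients. This does not help.

\begin{theorem}\label{th:rigid}
Let $n\ge m$, and suppose that $V(G)\in\conv G$ for every $G$. Then exactly
one of the following holds.
\begin{enumerate}
\item There is a fixed $\lambda$ in the unit simplex with
$V(G)=\sum_i\lambda_ig_i$ for all $G$. In this case $\Gamma_k=1$ for all
$k$.
\item There is $\theta>0$ such that \eqref{eq:main} holds for all stepsizes
and all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case 1 the method is gradient descent on $\sum_i\lambda_if_i$, which is
nonexpansive. Suppose that 2 fails. By Lemma~\ref{lm:lip}, $V$ is
Lipschitz. By Proposition~\ref{pr:crit}, for every $G^0$ and all orthonormal
$u,\nu$, the gradients with respect to $b$ of
\begin{equation}\label{eq:dependent}
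\inner{V(G^0+b\nu)}{u}\quad\text{and}\quad\inner{V(G^0+b\nu)}{\nu}
\end{equation}
are linearly dependent for almost every $b$.

Let $\mathcal A$ be the set of affinely independent tuples. It is open,
dense and connected, because its complement is an algebraic set of
codimension $n-m+2\ge2$. On $\mathcal A$ we have
$V(G)=\sum_i\lambda_i(G)g_i$ with unique, locally Lipschitz weights.

Suppose that $V$ is differentiable at $G\in\mathcal A$, and put
$A_i=\partial V/\partial g_i$. Since $n\ge m$, some unit vector $\nu_0$ is
orthogonal to all the differences $g_j-g_1$. Differentiating
$V=\sum_j\lambda_jg_j$ and using $\sum_j\lambda_j=1$ gives
$\inner{A_i\nu_0}{\nu_0}=\lambda_i$. So the quadratic map
$\nu\mapsto(\inner{A_i\nu}{\nu})_{i}$ is not identically zero, and it is
nonzero for almost every unit $\nu$.

By Fubini's theorem, for almost every unit $\nu$ and almost every
$G^0\in(\nu^\perp)^m$, the tuple $G^0$ is affinely independent and the
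function $Y(b)=\inner{V(G^0+b\nu)}{\nu}$ has a nonzero gradient almost
everywhere. Fix such $\nu$ and $G^0$, and regard the weights as functions
of $b\in\R^m$. Each $\lambda_j$ is an affine function of the projection of
$V$ onto $\nu^\perp$. By \eqref{eq:dependent}, $\nabla\lambda_j$ is
therefore a multiple of $\nabla Y$ almost everywhere. Since
$Y=\sum_jb_j\lambda_j$, so is
$\lambda=\nabla Y-\sum_jb_j\nabla\lambda_j$, which is not zero. Hence
\begin{equation}\label{eq:burgers}
\nabla\lambda_j(b)=c_j(b)\lambda(b)\qquad\text{for almost every }b,
\end{equation}
with scalar $c_j(b)$.

Consider the bounded, locally Lipschitz field $e_j-\lambda_j(b)\one$, where
$e_j$ is the $j$th coordinate vector. By \eqref{eq:burgers} it is orthogonal
to $\nabla\lambda_j$ almost everywhere. Its flow is locally bi-Lipschitz,
so almost every integral curve spends zero time in the exceptional set.
Thus $\lambda_j$ is constant on almost every integral curve, and by
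continuity on every one. The integral curves are therefore the lines
\[
\tau\mapsto b+\tau(e_j-\lambda_j(b)\one),\qquad\tau\in\R .
\]
If $\lambda_j(b+c\one)\ne\lambda_j(b)$, the lines through these two points
would meet, which is impossible. Hence
$c_j=\inner{\nabla\lambda_j}{\one}=0$ almost everywhere, and $\lambda$ does
not depend on $b$.

We have shown that, for almost every $(G,\nu)$, the derivative of $\lambda$
at $G$ vanishes on all the tuples $b\nu$. So it vanishes almost everywhere
on $\mathcal A$. Thus $\lambda$ is constant on $\mathcal A$, and case 1
follows by density.
\end{proof}

\section{H\"older continuity of the limit point}

We now turn to strongly convex objectives and to the point finally returned
by the method. In this section we assume, for some $\alpha\in(0,1]$, that
\begin{description}
\item[A1] $V(G)$ lies in the span of $G$, and $V(\tau G)=\tau V(G)$ for
$\tau>0$;
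\item[A2] $\inner{g_i}{V(G)}\ge\alpha s(G)^2$ for all $i$, and
$\norm{V(G)}\le s(G)$;
\item[A3] the stepsize is a constant $t\in(0,\alpha]$.
\end{description}

Steepest descent satisfies A1 and A2 with $\alpha=1$. On $\F_\mu$, an
Armijo search with parameter at most $1/2$ accepts the unit step along this
direction. So the method of~\cite{FS} with such a parameter is covered.

There are also Lipschitz rules satisfying A1 and A2. One is obtained by
regularizing the dual problem, as in~\cite{Fernando}, with a parameter
proportional to $s^2$. Let $\lambda$ minimize
$\norm{\sum_i\lambda_ig_i}^2+\frac12s(G)^2\norm\lambda^2$ on the simplex,
and put $v=\sum_i\lambda_ig_i$. Optimality gives
$\inner{g_i}{v}\ge s^2/2$ and $\norm v^2\le3s^2/2$, so $V=v/2$ satisfies A1
and A2 with $\alpha=1/4$. For two tuples at distance $\Delta$, with
$s\ge s'$, adding the two variational inequalities gives
\[
\norm{v-v'}^2+\tfrac12s^2\norm{\lambda-\lambda'}^2
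\le\Delta\norm{v-v'}+3\sqrt m\,\Delta\,s\norm{\lambda-\lambda'} .
\]
Hence $\norm{v-v'}\le4\sqrt m\,\Delta$.

Linear convergence follows from a standard merit function
argument~\cite{TFY}. Let $f\in\F_\mu$ with $\mu>0$, and put
$s_k=s(\nabla f(x_k))$. By A2 and A3, every objective decreases by at least
$t\alpha s_k^2/2$ at step $k$. The function
$\Psi(x)=\sup_y\min_i(f_i(x)-f_i(y))$ satisfies
$s_k^2/2\le\Psi(x_k)\le s_k^2/(2\mu)$. Thus
$\Psi(x_{k+1})\le(1-t\alpha\mu)\Psi(x_k)$, and
\begin{equation}\label{eq:linear}
\norm{x_{k+1}-x_k}\le s_k\le\mu^{-1/2}e^{-t\alpha\mu k/2}s_0 .
\end{equation}
So every run converges to a Pareto optimum $x_\infty$.

Let $\eta(\mu)$ be the supremum of the exponents $\eta\in[0,1]$ for which
there is a constant $M$ such that
\begin{equation}\label{eq:holder}
\norm{x_\infty-x_\infty'}\le M\norm{x_0-x_0'}^\eta
\end{equation}
for all $f\in\F_\mu$ and all distinct $x_0,x_0'$ within distance $1$ of
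each other and of the Pareto set of $f$. The constant $M$ may depend on
$V$, $t$ and $\mu$.

\begin{theorem}\label{th:exponent}
Assume A1--A3, and let $0<\mu\le1$.
\begin{enumerate}
\item If $V$ is $\ell$-Lipschitz, then
$\eta(\mu)\ge\alpha\mu/(\alpha\mu+2\ell)$.
\item If $V$ is regular, then $\eta(\mu)\le C\mu$, where $C$ depends only
on $V$ and $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, note that $s_0,s_0'\le1$, because $s$ is $1$-Lipschitz. By
Lemma~\ref{lm:lip} and \eqref{eq:linear},
\[
\norm{x_\infty-x_\infty'}\le e^{t\ell k}\norm{x_0-x_0'}
+M_1e^{-t\alpha\mu k/2}
\]
for every $k$, with $M_1$ independent of $f$. Take for $k$ the integer part
of $-\log\norm{x_0-x_0'}/(t\ell+t\alpha\mu/2)$.

For item 2 it suffices to treat small $\mu$. We may assume that $m=2$. We
may also assume that $\R^n=E$: if we add $\frac\mu2\norm{x-\pi x}^2$ to
objectives depending on $\pi x$, then by A1 the runs starting in $E$ stay
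there. Constants implicit in $O(\cdot)$ depend only on $V$ and $t$.

\emph{The reference problem.}
By Lemmas~\ref{lm:area} and~\ref{lm:kick}, there is an
$(\epsilon,\theta)$-expanding pair $G^*=G(\sigma,\rho)\in\Q$ with
$\sigma>0$. Say that \eqref{eq:kick} can be solved for $0<d\le\bar d$. By
A1 it can then be solved at $\tau G^*$ for all $\tau\ge1$ and
$0<d\le\bar d$. Put $v=V(G^*)$. We have $\inner v\nu>0$ and
$\inner{g_i^*}{v}>0$. The matrices
\[
Q_i=\frac{g_i^*g_i^{*T}}{\inner{g_i^*}{v}}+I-\frac{vv^T}{\norm v^2}
\]
are positive definite and satisfy $Q_iv=g_i^*$. Choose $a>0$ with
$aQ_i\succeq2I$ for $i=1,2$. Put $x_0=v/(a\mu)$ and
\[
F_i(x)=\frac{a\mu}2\inner{Q_ix}{x}
+\frac1{16}\min\{\inner{x-x_0}{\nu},0\}^2 .
\]
For small $\mu$, the function $h_i=F_i-\frac\mu2\norm\cdot^2$ is
$\mu$-strongly convex with $\frac14$-Lipschitz gradient.

Let $q=1-ta\mu$, and put $x_k=q^kx_0$ for $k<0$. Then
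$\nabla F(x_k)=q^kG^*$ for $k\le0$. By A1, these points form a run for $F$
that arrives at $x_0$. Continue this run for $k>0$.

\emph{The forward run.}
Put $D(x)=\det(\nabla F_1(x),\nabla F_2(x))$ in the basis $u,\nu$. On the
half disc
$\mathcal R=\{x:\norm{x-x_0}\le5,\ \inner{x-x_0}{\nu}\le0\}$ we have, with
$\sigma(x)=\sigma+\frac18\inner{x-x_0}{\nu}$,
\[
\nabla F(x)=G(\sigma(x),\rho)+O(\mu),\quad
D(x)=2\sigma(x)+O(\mu),\quad
\nabla D(x)=\tfrac14\nu+O(\mu).
\]
Suppose that $x\in\mathcal R$ and $D(x)>0$. Then $\nabla F(x)=(g_1,g_2)$ is
within $O(\mu)$ of $\Q$. Its distance $s=D/\norm{g_1-g_2}$ lies in
$[D/3,D]$. Write $V(g_1,g_2)=Xu+Y\nu$. As in \eqref{eq:cone}, the
inequalities $\inner{g_i}{V}>0$ give $Y>0$ and $|X|\le Y/2$. By A2 we have
$\alpha s\le\norm V\le s$. Hence
\[
\alpha D/6\le Y\le D .
\]
A step from $x$ that stays in $\mathcal R$ decreases $D$ by an amount
between $tY/8$ and $tY/2$, and has length at most $2tY$. The total length
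of such steps is thus at most $16D(x_0)\le4$, and each step has length at
most $1/4$. By induction the run stays in $\mathcal R$, and
$D_k=D(x_k)$ satisfies
\[
D_k/2\le D_{k+1}\le(1-t\alpha/48)D_k .
\]
Let $N$ be the first index with $D_N\le\mu^3$. Then
$N=O(\log(1/\mu))$. For every $k<N$, positive or not, the height
$\inner{x_k}{\nu}$ drops by at least $t\alpha\mu^3/6$ at step $k$. So the
points $x_k$, $k\le N$, are at least this far apart.

\emph{The second run.}
Put $d=t\alpha\mu^4/144$, so that $d\le\bar d$ for small $\mu$. Fix
$K\ge1$. We prescribe points $x_k'=x_k+\delta_k$ and gradient tuples $G_k'$
for $-K\le k\le N$.

For $k\le0$ put $d_k=d(1+t\theta)^k$ and $\delta_k=d_ku$. For $k<0$ put
$G_k'=\nabla F(x_k)+d_kw^k$, where $w^k$ solves \eqref{eq:kick} at $q^kG^*$
for $d_k$. For $0\le k\le N$ put $G_k'=\nabla F(x_k)+\mu\one\delta_k$, and
for $0\le k<N$ define $x_{k+1}'=x_k'-tV(G_k')$. By \eqref{eq:kick}, this
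recursion also holds for $k<0$.

For $k\ge0$, regularity gives
$\norm{\delta_{k+1}-\delta_k}\le O(\mu)\norm{\delta_k}$. Since
$\mu N\to0$ as $\mu\to0$, for small $\mu$ we get
\begin{equation}\label{eq:keep}
\norm{\delta_k-du}\le d/10\qquad(0\le k\le N).
\end{equation}

Apply Lemma~\ref{lm:interp} to $h_i$ and the points $x_{-K},\dots,x_N$,
with displacements $\delta_k$. The gradient changes are
$d_k(w_i^k-\mu u)$ for $k<0$, and zero for $k\ge0$. They are admissible
when $\mu\le\epsilon/2$, since then
\[
\inner{w_i^k-\mu u}{u}\ge\epsilon/2\ge2\norm{w_i^k-\mu u}^2 .
\]
Condition \eqref{eq:slack} holds because
$B(y,x)\ge\frac\mu2\norm{y-x}^2$, $\norm{\delta_k}\le2d$, and distinct
points are at distance at least $24d/\mu$. Put
$f_i=\tilde h_i+\frac\mu2\norm\cdot^2$. Then $f\in\F_\mu$, and both $(x_k)$
and $(x_k')$, for $-K\le k\le N$, are runs for $f$. Let $y$ and $y'$ be the
limits of their continuations for $f$.

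\emph{The limits are separated.}
Let $\lambda$ be the weights of the shortest vector in the convex hull of
$\nabla f(x_N)$, and put $f_\lambda=\lambda_1f_1+\lambda_2f_2$. Then
$\lambda_1=\frac12+O(\mu)$, and $\norm{\nabla f_\lambda}\le2\mu^3$ at both
$x_N$ and $x_N'$. By strong convexity, $f_\lambda$ is within $2\mu^5$ of
its minimum at these two points. Both objectives decrease along runs, so
\[
0\le f_1(x_N)-f_1(y)\le8\mu^5,\qquad
0\le f_1(x_N')-f_1(y')\le8\mu^5,
\]
and $\norm{y-x_N},\norm{y'-x_N'}\le4\mu^2$. By convexity and
\eqref{eq:keep},
\[
f_1(x_N')-f_1(x_N)\ge\inner{\nabla f_1(x_N)}{\delta_N}\ge d/2 .
\]
For small $\mu$ we have $8\mu^5\le d/4$ and $\norm{\nabla f_1(y')}\le2$.
Hence $f_1(y')-f_1(y)\ge d/4$, and
\[
\norm{y-y'}\ge d/8 .
\]

\emph{Rescaling.}
The starting points $x_{-K}$ and $x_{-K}'$ are $d(1+t\theta)^{-K}$ apart.
They lie within distance $R=C_\mu q^{-K}$ of the Pareto optimum $y$, where
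$C_\mu\ge1$ does not depend on $K$. Replace $f$ by $R^{-2}f(R\,\cdot)$,
which belongs to $\F_\mu$. By A1 this divides all iterates by $R$. So
\eqref{eq:holder} implies
\[
\frac d{8R}\le M\Bigl(\frac{d(1+t\theta)^{-K}}R\Bigr)^\eta .
\]
Letting $K\to\infty$ gives
\[
\eta\le\frac{\log(1/q)}{\log(1/q)+\log(1+t\theta)}
\le\frac{2ta\mu}{\log(1+t\theta)} .\qedhere
\]
\end{proof}

The small exponent comes from the method and not from the problem. Let
$v(x)$ minimize $\Phi_x(v)=\max_i(f_i(x+v)-f_i(x))$. Then $x+v(x)$ is a
Pareto optimum at which no objective is larger than at $x$. We have
$|\Phi_x(v)-\Phi_{x'}(v)|\le\norm{x-x'}\norm v$, and $\norm{v(x)}\le2/\mu$
within distance $1$ of the Pareto set. The strong convexity argument of
\cite[Theorem 3.1]{Svaiter} then gives
$\norm{v(x)-v(x')}\le(2/\mu)\norm{x-x'}^{1/2}$. So the exponent $1/2$ is
available for every condition number.

\section{Methods with fading memory}

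Finally we allow an internal state $z\in\R^p$, such as a momentum term or a
vector of weights. Let $m=2$, and consider
\begin{equation}\label{eq:state}
x_{k+1}=x_k-U(z_k,\nabla f(x_k)),\qquad z_{k+1}=Z(z_k,\nabla f(x_k)).
\end{equation}
The initial state $z_0$ is fixed and is the same for all runs. The
amplification $\Gamma_k$ is defined as before. We assume that there is a
continuous map $z^*$ on a neighborhood of $\Q$ such that, for each $G$ in
this neighborhood,
\begin{description}
\item[B1] the recursion $z_{k+1}=Z(z_k,G)$, started at $z_0$, converges to
$z^*(G)$;
\item[B2] $U$ and $Z$ are $C^2$ near $(z^*(G),G)$, and at this point the
partial derivative $Z_z$ has spectral radius less than $1$;
\item[B3] the steady state $V(G)=U(z^*(G),G)$ satisfies \eqref{eq:D} if
$s(G)>0$.
\end{description}
Individual steps need not be descent steps. These assumptions hold for
steepest descent with heavy-ball momentum of parameter in $[0,1)$. They also
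hold for the deterministic form of the method of~\cite{CFYC}, which updates
the weights by one projected gradient step on the dual problem per
iteration, when that step has a fixed small size.

\begin{theorem}\label{th:memory}
Under B1--B3 there are $c,\theta>0$ such that
$\Gamma_k\ge c(1+\theta)^k$ for all $k$.
\end{theorem}

\begin{proof}
We use objectives that depend only on $\pi x$, so we may replace $U$ by
$\pi U$ and work in $E$. By the implicit function theorem, $V$ is $C^2$
near $\Q$. Lemma~\ref{lm:area} gives a pair $G^*$ such that
$Y=\inner{V(G^*)}{\nu}>0$ and $b\mapsto DV(G^*)(b\nu)$ is invertible.

\emph{The linearized system.}
With all derivatives taken at $(z^*(G^*),G^*)$, put
\[
T(r)=U_G+U_z(rI-Z_z)^{-1}Z_G,\qquad\text{so that }T(1)=DV(G^*).
\]
For small $\epsilon>0$ and $r=1+\epsilon$, the equation
$T(r)w=-\epsilon u$ has a solution $w_i=\epsilon u+b_i\nu$ with
$b=O(\epsilon)$. Fix $\epsilon$ so small that
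$\norm{w_i}^2\le\epsilon/2$. Put $H_i=w_iw_i^T/\epsilon$ and
$H\delta=(H_1\delta,H_2\delta)$. Then $Hu=w$ and
$\inner{H_i\delta}{\delta}\ge2\norm{H_i\delta}^2$. The linear map
\[
\mathcal M(\delta,\zeta)
=(\delta-U_z\zeta-U_GH\delta,\ Z_z\zeta+Z_GH\delta)
\]
has the eigenvector $(u,(rI-Z_z)^{-1}Z_Gw)$, with eigenvalue $r$.

Let $(l_1,l_2)$ be a left eigenvector for $r$. We have $l_1\ne0$, because
$r$ is not an eigenvalue of $Z_z$. Choose a unit vector $e$ with
$l_1e\ne0$, and put $(\delta_j,\zeta_j)=\mathcal M^j(e,0)$. Then
$l_1\delta_K+l_2\zeta_K=r^Kl_1e$. By B2,
$\norm{\zeta_K}\le C\max_{j<K}\norm{\delta_j}$. Hence, with $c_1>0$
independent of $K$,
\begin{equation}\label{eq:linearized}
\max_{j\le K}\norm{\delta_j}\ge c_1r^K .
\end{equation}

\emph{Two runs.}
Feed the recursion \eqref{eq:state} with the pair $G^*$ for $N$ steps. By
B1 and B2, $z_N$ is within $O(\vartheta^N)$ of $z^*(G^*)$ for some
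$\vartheta<1$. Then feed it with the pairs
$G_{N+j}=G^*+\sigma_j\one\nu$, $0\le j<K$, where
$0>\sigma_0>\dots>\sigma_{K-1}\ge-\vartheta^N$. By B2 the state stays
within $O(\vartheta^N)$ of $z^*(G^*)$. For large $N$, each of
$x_N,\dots,x_{N+K}$ is lower in the direction $\nu$ than all its
predecessors by at least $Y/2$.

Start a second sequence at $x_0+de$. Feed it with $G^*$ for $N$ steps, so
that it is a translate of the first one, and then with
$G_k+H(x_k'-x_k)$. The derivative of $(x_{N+j}',z_{N+j}')$ with respect to
$d$, at $d=0$, is obtained by applying to $(e,0)$ a product of $j$ matrices
within $O(\vartheta^N)$ of $\mathcal M$. For $j\le K$ it differs from
$(\delta_j,\zeta_j)$ by at most $C_1^K\vartheta^N$. This is at most $1$ if
$N=C_2K$ for a large fixed integer $C_2$. By \eqref{eq:linearized}, for
small $d>0$,
\[
\max_{k\le N+K}\norm{x_k'-x_k}\ge(c_1r^K-2)d .
\]

It remains to realize these gradients. Let $\phi'$ vanish above the height
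$\inner{x_N}{\nu}+Y/4$. Below this height let it be piecewise linear, with
slopes in $(0,\frac14]$ and $\phi'(\inner{x_{N+j}}{\nu})=\sigma_j$. This is
possible for large $N$. Apply Lemma~\ref{lm:interp} to
$h(x)=\phi(\inner x\nu)$, once for each $i$. Use the first $N$ points of
both sequences with zero displacement. Use the points $x_k$,
$N\le k<N+K$, with displacements $x_k'-x_k$ and gradient changes
$H_i(x_k'-x_k)$.

For two distinct points of which at least one is displaced, $B$ stays
bounded away from zero as $d\to0$. So \eqref{eq:slack} holds for small $d$.
Adding the linear functions $\inner{g_i^*}{x}$ gives $f\in\F_0$ for which
both sequences are runs. Thus $\Gamma_{(C_2+1)K}\ge c_1r^K-2$ for all
$K\ge1$. Since $\Gamma_k$ is nondecreasing and at least $1$, the theorem
follows.
\end{proof}

\end{document}
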